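\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newcommand{\Oc}{\Omega^{\rm c}}
\newcommand{\cB}{\mathcal B}
\newcommand{\Bc}{\mathcal B^{\rm c}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ft}{\mathfrak t}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title[Two-sided bounds on exterior Robin eigenvalues]
{Two-sided bounds on the Robin eigenvalues in the exterior
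of a planar convex domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Laplacian outside a bounded smooth convex planar domain of
perimeter~$L$, with a Robin condition of parameter $\alpha<0$.
Every eigenvalue from the second onwards is enclosed between two explicit
functions of $L$ and~$\alpha$, and examples show that both bounds are optimal
in the limit of large index. In particular, the number of negative eigenvalues
differs from $|\alpha|L/\pi$ by less than two, and it equals $|\alpha|L/\pi$,
whatever the convex shape, when this is an odd integer. Passing to a larger
convex obstacle therefore destroys at most two negative eigenvalues, and we
show that two can be lost. We also prove that a positive lower bound on the
curvature makes the disk a minimiser of the second and all higher eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

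\subsection{Motivations}
An attractive Robin condition binds a quantum particle to the surface of an
obstacle. Throughout the paper the obstacle is a bounded simply connected
domain $\Omega\subset\R^2$ with $C^\infty$-smooth boundary of length~$L$, and
$\Oc:=\R^2\setminus\overline\Omega$. For $\alpha<0$ and $k\in\N=\{1,2,\dots\}$
we set
\begin{equation}\label{eq:minmax}
 \lambda_k^\alpha(\Oc):=
 \inf_{\substack{\mathcal L\subset H^1(\Oc)\\ \dim\mathcal L=k}}\
 \sup_{u\in\mathcal L\setminus\{0\}}
 \frac{\int_{\Oc}|\nabla u|^2+\alpha\int_{\partial\Omega}|u|^2}
      {\int_{\Oc}|u|^2}\,.
\end{equation}
The Robin Laplacian in $L^2(\Oc)$ has essential spectrum $[0,\infty)$ and a
finite number $N_\alpha(\Oc)\ge1$ of negative eigenvalues, counted with
multiplicity; see \cite{KL18} and \cite[Section~2.1]{KL24}. These are the first
$N_\alpha(\Oc)$ numbers in~\eqref{eq:minmax}, and the remaining ones vanish.
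The $k$-th eigenvalue appears at the \emph{critical coupling}
\[
 \alpha_k(\Oc):=\sup\{\alpha<0:\lambda_k^\alpha(\Oc)<0\}.
\]
The numbers $|\alpha_k(\Oc)|$ are the eigenvalues of the exterior Steklov
problem, the first of them being zero; we refer to \cite{BGGLP} for that problem.

A straight boundary carries the surface waves $e^{\alpha t}\cos(qs)$ of energy
$q^2-\alpha^2$, where $s$ runs along the boundary and $t$ is the distance to it.
On a closed boundary one thus expects a pair of eigenvalues for each solution of
$qL\approx2\pi n$. Our aim is to find out how far the shape of a convex obstacle
can move the spectrum away from this prediction.

\subsection{The second eigenvalue}
Krej\v{c}i\v{r}\'{\i}k and Lotoreichik \cite{KL18,KL20} showed that the disk
maximises $\lambda_1^\alpha(\Oc)$ for given area or perimeter. In \cite{KL24},
continuing work of Exner and Lotoreichik \cite{EL22}, they turned to the second
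eigenvalue. For convex obstacles the following is now known.

\begin{thm}[\cite{KL24,KL26,BGGLP}]\label{Thm.known}
Let $\Omega$ be convex. Then
\begin{enumerate}
\item $\lambda_2^\alpha(\Oc)\le\lambda_2^\alpha(\Bc)$ if the disk $\cB$ has the
same elastic energy $\frac12\int_{\partial\Omega}\kappa^2$, or the same area,
as~$\Omega$;
\item $\alpha_2(\Oc)\ge-2\pi/L$.
\end{enumerate}
\end{thm}

Here $\kappa$ is the curvature. The elastic constraint is treated in \cite{KL24}
and the area constraint in \cite{KL26}. Item~(ii) is the exterior Weinstock
inequality of Bundrock, Girouard, Grebenkov, Levitin and Polterovich
\cite{BGGLP}, for which convexity is not needed. It sharpens the estimates of
\cite{KL24} in terms of the elastic energy and the in-radius.

These results all bound the eigenvalue from above, and leave open how much room
for improvement remains. In the opposite direction one has
$\lambda_1^\alpha(\Oc)\ge-\alpha^2$ for convex~$\Omega$. For a convex polygon,
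Pankrashkin \cite{P15} enclosed the eigenvalues by Dirichlet--Neumann
bracketing; the lower bound reduces to $-\alpha^2$ unless the index exceeds the
number of sides. The curvature bounds from below in \cite{BGGLP,NW26} concern
the lowest exterior Steklov eigenvalue and, for the Laplacian, dimensions three
and higher. The strong coupling asymptotics \cite{PP16,KKR16} and the Weyl-type
bounds for interior Steklov eigenvalues \cite{PS19} have errors which depend on
the regularity of the boundary. We are not aware of an earlier non-trivial
lower bound on $\lambda_2^\alpha(\Oc)$ in terms of the perimeter alone.

\subsection{Two-sided bounds}
Our main result involves only the length
\begin{equation}\label{eq:rho}
 \rho:=\frac{L}{2\pi}+\frac1{2|\alpha|}\,.
\end{equation}
Note that $2\pi\rho$ is the length of the parallel curve at the distance
$1/(2|\alpha|)$, which is the mean distance of the surface wave from the boundary.

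\begin{thm}\label{Thm.main}
Let $\Omega$ be convex, $\alpha<0$, $n\in\N$ and $k\in\{2n,2n+1\}$. Then
\[
 \min\Big\{0,\,-\alpha^2+\frac{n^2}{\rho^2}\Big\}
 \ \le\ \lambda_k^\alpha(\Oc)\ \le\
 -\alpha^2+\bigg(\frac{n+\sqrt{n^2+4|\alpha|\rho}}{2\rho}\bigg)^2 .
\]
\end{thm}

If the eigenvalue is negative and we write it as $q^2-\alpha^2$ with $q>0$, the
theorem becomes a quantisation rule with a shape-independent error:
\begin{equation}\label{eq:rule}
 0\le \rho q-n\le\frac{|\alpha|}{q}\,.
\end{equation}
At the threshold $q=|\alpha|$ the windows belonging to consecutive values of $n$
touch without overlapping. A slightly stronger form of the theorem
(Theorem~\ref{thm:count}) then gives the following.

\begin{cor}\label{Cor.count}
Let $\Omega$ be convex and $\alpha<0$. Then
\begin{enumerate}
\item $N_\alpha(\Oc)=|\alpha|L/\pi$ whenever $|\alpha|L/\pi$ is an odd integer;
\item $\big|N_\alpha(\Oc)-|\alpha|L/\pi\big|<2$ in all cases;
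\item $(2n-1)\pi\le|\alpha_{2n}(\Oc)|L\le|\alpha_{2n+1}(\Oc)|L\le(2n+1)\pi$
for all $n\in\N$.
\end{enumerate}
\end{cor}

For instance, at $|\alpha|L=3\pi$ every convex obstacle has exactly three bound
states, however thin it is and however large its curvature. Combining (iii) with
Theorem~\ref{Thm.known}\,(ii) we obtain
\[
 -\frac{2\pi}L\le\alpha_2(\Oc)\le-\frac\pi L\,,
\]
so that there is no convex obstacle for which the Weinstock bound can be improved
by more than a factor of two. The upper bound in~(iii) is better than the
Hersch--Payne--Schiffer bound $|\alpha_k(\Oc)|L\le2\pi(k-1)$
(see \cite{HPS,BGGLP}) for every $k\ge3$, asymptotically by a factor of two.
Unlike the latter, our results require convexity
(see Remark~\ref{rem:nonconvex}).

\subsection{Optimality}
For the disk one has $|\alpha_{2n}|L=|\alpha_{2n+1}|L=2\pi n$, the midpoint of
the interval in Corollary~\ref{Cor.count}\,(iii). Other convex shapes approach
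both end points.

\begin{thm}\label{Thm.sharp}
\begin{enumerate}
\item For every $\eta>0$ and all sufficiently large $n$ there is a centrally
symmetric convex $\Omega$ with
\[
 |\alpha_{2n}(\Oc)|L<(2n-1)\pi+\eta
 \qquad\text{and}\qquad
 |\alpha_{2n+1}(\Oc)|L>(2n+1)\pi-\eta .
\]
\item For fixed $n\in\N$ and $L>0$, the infimum over convex $\Omega$ of
perimeter $L$ satisfies
\[
 \inf_\Omega\lambda_{2n}^\alpha(\Oc)
 =-\alpha^2+\Big(\frac{2\pi n}L\Big)^2+O(|\alpha|^{-1}),
 \qquad\alpha\to-\infty .
\]
\end{enumerate}
\end{thm}

Theorem~\ref{thm:sharp} extends item~(i) to negative energies: both sides
of~\eqref{eq:rule} are optimal as $n\to\infty$, for each fixed ratio
$q/|\alpha|\in(0,1]$. Item~(ii) shows that, at strong coupling, our lower bound is
asymptotically optimal already for the second eigenvalue. We do not claim
optimality when both the index and the coupling are fixed.

\subsection{Monotonicity}
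It is also proved in \cite{KL24} that
$\lambda_2^\alpha(\Oc)\le\lambda_2^\alpha(\Bc)$ when $\Omega$ is strictly
star-shaped and centrally symmetric and contains the concentric disk~$\cB$.
The next theorem shows that this inequality fails for every sufficiently large
index, even for convex~$\Omega$. It also gives the optimal substitute for the
number of bound states.

\begin{thm}\label{Thm.mono}
\begin{enumerate}
\item If $\Omega_1\subset\Omega_2$ are convex, then
$N_\alpha(\Omega_2^{\rm c})\ge N_\alpha(\Omega_1^{\rm c})-2$ for all $\alpha<0$.
\item For all sufficiently large $n$ there are a centrally symmetric convex
$\Omega$, a concentric disk $\cB\subset\Omega$ and $\alpha<0$ such that
$N_\alpha(\Bc)=2n+1$ and $N_\alpha(\Oc)=2n-1$. In particular,
$\lambda_k^\alpha(\Oc)=0>\lambda_k^\alpha(\Bc)$ for $k=2n$ and $k=2n+1$.
\end{enumerate}
\end{thm}

The loss disappears if inclusion is strengthened to an inequality between
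curvatures.

\begin{thm}\label{Thm.curv}
Let $\cB$ be a disk of radius $R$, $\alpha<0$ and $k\ge2$.
\begin{enumerate}
\item If $\kappa\ge1/R$ on $\partial\Omega$, then
$\lambda_k^\alpha(\Oc)\ge\lambda_k^\alpha(\Bc)$.
\item If $0\le\kappa\le1/R$ on $\partial\Omega$, then
$\lambda_k^\alpha(\Oc)\le\lambda_k^\alpha(\Bc)$.
\end{enumerate}
\end{thm}

The case $k=2$ of (ii) is due to \cite{EL22}, and the main point here is the
reverse inequality~(i). It implies $|\alpha_2(\Oc)|\ge\min\kappa$, an exterior
counterpart of Payne's bound \cite{P70} on the first non-zero Steklov eigenvalue.

\subsection{Structure of the paper}
Section~\ref{Sec.pre} fixes the notation and recalls the oscillation theory that
we need. In Section~\ref{Sec.bounds} we trap the eigenvalue counting function
between those of two periodic Sturm--Liouville problems, and deduce
Theorem~\ref{Thm.main}, Corollary~\ref{Cor.count} and
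Theorem~\ref{Thm.mono}\,(i). The key step is a lower bound on the energy of a
function in terms of a \emph{primitive} of its boundary trace.
Section~\ref{Sec.examples} contains the examples, and Theorem~\ref{Thm.curv} is
proved in Section~\ref{Sec.curv}.

\section{Preliminaries}\label{Sec.pre}

\subsection{The counting function and parallel coordinates}
We write $\beta:=-\alpha>0$ and work with real-valued functions. The \emph{index}
$\ind\fs$ of a quadratic form $\fs$ is the supremum of the dimensions of the
subspaces on which $\fs$ is negative definite. For $\omega\ge0$, let
$N_\alpha(\Oc;-\omega^2)$ be the number of eigenvalues strictly below $-\omega^2$.
By~\eqref{eq:minmax}, it is the index of
\[
 \ft_\omega[u]:=\int_{\Oc}\big(|\nabla u|^2+\omega^2u^2\big)\dd x
 -\beta\int_{\partial\Omega}u^2\dd s,\qquad u\in H^1(\Oc).
\]

Let $\Omega$ be convex and let $\sigma\colon\T:=\R/L\mathbb Z\to\R^2$ be an
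arc-length parametrisation of $\partial\Omega$, with unit tangent $\tau$, normal
$\nu$ pointing into $\Oc$, and curvature $\kappa\ge0$. Then
$\int_\T\kappa=2\pi$. The parallel coordinates
$(s,t)\mapsto\sigma(s)+t\nu(s)$ identify $\T\times(0,\infty)$ with $\Oc$, and
\begin{equation}\label{eq:parallel}
 \dd x=J\dd s\dd t,\qquad
 \nabla u=\frac{\partial_su}{J}\,\tau+(\partial_tu)\,\nu,\qquad
 J:=1+\kappa(s)t ;
\end{equation}
see \cite[Section~4]{KL24}.

\subsection{The exterior of a disk}\label{Sec.disk}
Let $\cB$ be a disk of radius $R$ and $n\in\N$. By the separation of variables in
\cite[Section~2.2]{KL24}, $\lambda_{2n}^\alpha(\Bc)=\lambda_{2n+1}^\alpha(\Bc)$ is
the bottom of the spectrum for the angular momenta $\pm n$. It equals
$-\omega^2<0$ exactly when
\[
 \beta R=-\frac{\omega RK_n'(\omega R)}{K_n(\omega R)}
 =n+\frac{\omega RK_{n-1}(\omega R)}{K_n(\omega R)}\,,
\]
where $K_n$ is the modified Bessel function. As $\omega$ runs through $(0,\infty)$,
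the right-hand side has the range $(n,\infty)$. Hence
\begin{equation}\label{eq:disk}
 \lambda_{2n}^\alpha(\Bc)=\lambda_{2n+1}^\alpha(\Bc)<0
 \quad\Longleftrightarrow\quad\beta R>n .
\end{equation}

\subsection{Periodic Sturm--Liouville forms}
Let $q>0$ and $A,B\in C^\infty(\T)$ with $A>0$. Consider the form
\begin{equation}\label{eq:SL}
 \fs[f]:=\int_\T\Big(\frac{f'^2}{A}-q^2Bf^2\Big)\dd s,\qquad f\in H^1(\T).
\end{equation}
The Pr\"ufer substitution $f=r\sin\phi$, $f'=qAr\cos\phi$ in its Euler--Lagrange
equation leads to
\begin{equation}\label{eq:Prufer}
 \phi'=q\,(A\cos^2\phi+B\sin^2\phi).
\end{equation}
The increment $\phi(L)-\phi(0)$ is a continuous $\pi$-periodic function of
$\phi(0)$. We denote its minimum by $\Theta_-(\fs)$ and its maximum by
$\Theta_+(\fs)$. The following criterion is known (cf.~\cite{Z01}); we include
its short derivation from the classical oscillation theorem.

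\begin{prop}\label{prop:Prufer}
For every $n\in\N$,
\[
 \ind\fs\ge2n\iff\Theta_+(\fs)>2\pi n,\qquad
 \ind\fs\ge2n+1\iff\Theta_-(\fs)>2\pi n .
\]
\end{prop}

\begin{proof}
Let $\mu_1<\mu_2\le\mu_3<\dots$ be the periodic eigenvalues of
$-(f'/A)'=q^2(B+\mu)f$, so that $\ind\fs$ is the number of negative $\mu_k$.
The eigenfunctions of $\mu_{2n}$ and $\mu_{2n+1}$ have exactly $2n$ zeros in
$[0,L)$, see \cite[Chapter~8, Theorem~3.1]{CL}. Let $\Theta(\mu,\phi_0)$ be the
increment of the solution of~\eqref{eq:Prufer} with $\phi(0)=\phi_0$ and with
$B+\mu$ in place of~$B$, and let $\Theta_\pm(\mu)$ be its extreme values. Since
$A>0$, solutions cross $\pi\mathbb Z$ only upwards and at isolated points. Hence
$\Theta(\cdot,\phi_0)$ and $\Theta_\pm$ are strictly increasing in~$\mu$.

Let $\mu\in\{\mu_{2n},\mu_{2n+1}\}$ and let $\phi_0$ be the initial angle of an
eigenfunction. Then $\Theta(\mu,\phi_0)=2\pi n$. The monodromy matrix has
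determinant one and the eigenvalue one. If it is the identity, then
$\Theta(\mu,\cdot)\equiv2\pi n$. Otherwise it has a single invariant line, so
$\Theta(\mu,\cdot)-2\pi n$ has no zero in $(\phi_0,\phi_0+\pi)$. In either case
$2\pi n\in\{\Theta_-(\mu),\Theta_+(\mu)\}$. It follows that
\[
 \Theta_+(\mu_{2n})=2\pi n=\Theta_-(\mu_{2n+1}).
\]
Indeed, if $\mu_{2n}=\mu_{2n+1}$, the monodromy is the identity. If not, then
$\Theta_-(\mu_{2n})<\Theta_-(\mu_{2n+1})\le2\pi n\le\Theta_+(\mu_{2n})
<\Theta_+(\mu_{2n+1})$, which excludes the other possibilities. The claim follows
on comparing with $\mu=0$.
\end{proof}

\section{Two-sided bounds on the Robin eigenvalues in terms of the perimeter}
\label{Sec.bounds}

In this section $\Omega$ is convex. We begin with the tool behind all our lower
bounds. It is a complementary energy estimate in the spirit of Prager and Synge
\cite{PS47}. For a Steklov eigenfunction, the primitive $h$ below is a multiple of
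the trace of its harmonic conjugate. The use of harmonic conjugates in
eigenvalue estimates goes back to \cite{HPS}, where it yields upper bounds.

\begin{prop}\label{prop:dual}
Let $\omega\ge0$ and let $\Phi,\Psi,W\in C^1([0,\infty))$ satisfy $\Psi\not\equiv0$,
\begin{equation}\label{eq:profiles}
 \Phi(0)=\beta,\qquad \Phi'+\Psi+\omega^2W=0,\qquad
 \int_0^\infty\big(\Phi^2+W^2+(1+t)\Psi^2\big)\dd t<\infty .
\end{equation}
For $h\in H^1(\T)$ put $\fd[h]:=\int_\T(Ph'^2-Mh^2)\dd s$, where
\[
 P(s):=\beta-\int_0^\infty\frac{\Phi^2+\omega^2W^2}{J}\dd t,\qquad
 M(s):=\int_0^\infty\Psi^2J\dd t .
\]
Then $N_\alpha(\Oc;-\omega^2)\le\ind\fd$.
\end{prop}

\begin{proof}
\emph{Step 1: an energy identity.}
Given $h\in H^1(\T)$, define on $\Oc$
\[
 X:=\Psi(t)h(s)\,\tau(s)+\frac{\Phi(t)h'(s)}{J}\,\nu(s),\qquad
 w:=\frac{W(t)h'(s)}{J}\,.
\]
Both are square integrable, and with norms in $L^2(\Oc)$ we have
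\begin{equation}\label{eq:Xnorm}
 \|X\|^2+\omega^2\|w\|^2=\beta\int_\T h'^2\dd s-\fd[h].
\end{equation}
Let $u$ be smooth up to the boundary and of bounded support. We
use~\eqref{eq:parallel}, integrate by parts in $s$ in the first term and in $t$ in
the second, and apply~\eqref{eq:profiles}:
\begin{align*}
 \int_{\Oc}\big(X\cdot\nabla u-\omega^2wu\big)\dd x
 &=\int_\T\int_0^\infty
   \big(\Psi h\,\partial_su+\Phi h'\,\partial_tu-\omega^2Wh'u\big)\dd t\dd s\\
 &=-\beta\int_\T h'(s)\,u(s,0)\dd s .
\end{align*}
By density, the first and last expressions agree for all $u\in H^1(\Oc)$. If the
trace of $u$ is $h'$, then expanding the squares and using~\eqref{eq:Xnorm} gives
\begin{equation}\label{eq:identity}
 \ft_\omega[u]=\fd[h]+\|\nabla u+X\|^2+\omega^2\|u-w\|^2\ \ge\ \fd[h].
\end{equation}

\smallskip\noindent
\emph{Step 2: counting dimensions.}
Let $\ft_\omega$ be negative definite on a subspace $\mathcal L$ of dimension $N$,
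and let
\[
 \mathcal M:=\big\{(u,h)\in\mathcal L\times H^1(\T): h'=u(\cdot,0)\big\}.
\]
A periodic primitive exists under the single condition $\int_\T u(s,0)\dd s=0$,
and it contains one free constant. Hence $\dim\mathcal M\ge N$. Let
$(u,h)\in\mathcal M$ be non-zero. If $u\ne0$, then $\fd[h]<0$
by~\eqref{eq:identity}. If $u=0$, then $h$ is a non-zero constant and
$\fd[h]<0$ because $M>0$. Thus $(u,h)\mapsto h$ is injective on $\mathcal M$, and
$\fd$ is negative definite on its range.
\end{proof}

Now let $0<q\le\beta$ and introduce
\[
 \Gamma:=\frac{2\beta^2}{q^2}-1\ge1,\qquad
 \eps(s):=\frac{\kappa(s)}{2\beta},\qquad
 p(s):=\int_0^\infty\frac{e^{-z}\dd z}{1+\eps(s)z}\in(0,1].
\]
On $H^1(\T)$ we consider two forms of the type~\eqref{eq:SL}:
\begin{align*}
 \fa[f]&:=\int_\T\Big(p\,f'^2-q^2(1-\Gamma\eps)f^2\Big)\dd s,\\
 \fb[h]&:=\int_\T\Big(\big(1+\Gamma(1-p)\big)h'^2-q^2(1+\eps)h^2\Big)\dd s .
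\end{align*}

\begin{prop}\label{prop:sandwich}
For $0<q\le\beta$ one has
$\ind\fa\le N_\alpha(\Oc;q^2-\beta^2)\le\ind\fb$.
\end{prop}

\begin{proof}
Put $\omega:=\sqrt{\beta^2-q^2}$. Then $\beta^2+\omega^2=\Gamma q^2$,
$2\beta^2=(1+\Gamma)q^2$, and
\[
 \int_0^\infty\frac{e^{-2\beta t}}J\dd t=\frac p{2\beta},\qquad
 \int_0^\infty e^{-2\beta t}J\dd t=\frac{1+\eps}{2\beta}.
\]
For the first inequality we use the trial functions $u=f(s)e^{-\beta t}$, familiar
from the strong coupling analysis \cite{P15,PP16}. By~\eqref{eq:parallel},
\[
 2\beta\,\ft_\omega[u]
 =\int_\T\Big(pf'^2+\Gamma q^2(1+\eps)f^2-(1+\Gamma)q^2f^2\Big)\dd s=\fa[f].
\]
For the second we apply Proposition~\ref{prop:dual} with $W=e^{-\beta t}$,
$\Phi=\beta W$ and $\Psi=q^2W$. These satisfy~\eqref{eq:profiles} and give
\[
 P=\frac{q^2}{2\beta}(1+\Gamma-\Gamma p),\qquad M=\frac{q^4}{2\beta}(1+\eps),
\]
that is, $\fd=\frac{q^2}{2\beta}\,\fb$.
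\end{proof}

We can now prove a stronger version of Theorem~\ref{Thm.main}.

\begin{thm}\label{thm:count}
Let $\Omega\subset\R^2$ be a bounded convex $C^\infty$-smooth domain,
$\alpha=-\beta<0$, $0<q\le\beta$ and $n\in\N$, and let $\rho$ be given
by~\eqref{eq:rho}.
\begin{enumerate}
\item If $\rho q\le n$, then $N_\alpha(\Oc;q^2-\beta^2)\le2n-1$.
\item If $\rho q\ge n+\beta/q$, then $N_\alpha(\Oc;q^2-\beta^2)\ge2n+1$.
\end{enumerate}
\end{thm}

\begin{proof}
The total curvature identity reads $\int_\T\eps=\pi/\beta$. Therefore
\begin{equation}\label{eq:integrals}
 \int_\T q(1+\eps)\dd s=2\pi\rho q,\qquad
 \int_\T q(1-\Gamma\eps)\dd s=2\pi\Big(\rho q-\frac\beta q\Big).
\end{equation}

(i) The coefficients of $\fb$ are $A=(1+\Gamma(1-p))^{-1}\le1$ and $B=1+\eps$.
Every solution of~\eqref{eq:Prufer} thus satisfies $\phi'\le q(1+\eps)$, whence
$\Theta_+(\fb)\le2\pi\rho q\le2\pi n$. Propositions~\ref{prop:Prufer}
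and~\ref{prop:sandwich} give the claim.

(ii) The coefficients of $\fa$ are $A=1/p\ge1$ and $B=1-\Gamma\eps$, so every
solution of~\eqref{eq:Prufer} satisfies
\[
 \phi'\ge q(1-\Gamma\eps)+q\Gamma\eps\cos^2\phi .
\]
By~\eqref{eq:integrals}, the integral of the first term is at least $2\pi n$.
Consider a point at which $\kappa$ equals its mean value. There $\eps$ and
$1-\Gamma\eps$ equal their mean values too, and these are positive. Near this
point $\eps>0$ and $\phi'>0$, so the second term does not vanish identically.
Hence $\Theta_-(\fa)>2\pi n$, and we conclude by the same two propositions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm.main}]
The lower bound is Theorem~\ref{thm:count}\,(i) with $q=\min\{\beta,n/\rho\}$.
The upper bound is $q^2-\beta^2$, where $q$ is the positive root of
$\rho q=n+\beta/q$. It follows from Theorem~\ref{thm:count}\,(ii) if $q\le\beta$,
and from $\lambda_k^\alpha(\Oc)\le0$ otherwise.
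\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor.count} and of Theorem~\ref{Thm.mono}\,{\rm(i)}]
Take $q=\beta$, so that $2\rho q=\beta L/\pi+1$. Theorem~\ref{thm:count} and the
inequality $N_\alpha(\Oc)\ge1$ show that, for every odd integer $j\ge-1$,
\begin{equation}\label{eq:odd}
 \frac{\beta L}\pi\le j\ \Longrightarrow\ N_\alpha(\Oc)\le j,\qquad
 \frac{\beta L}\pi\ge j\ \Longrightarrow\ N_\alpha(\Oc)\ge j .
\end{equation}
Items (i) and (iii) of the corollary follow at once. If $\beta L/\pi$ is not an
odd integer, it lies in $(j,j+2)$ for some odd $j$, and then
$N_\alpha(\Oc)\in[j,j+2]$. This proves~(ii).

The perimeters of convex domains $\Omega_1\subset\Omega_2$ satisfy $L_1\le L_2$.
Choose an odd $j$ with $j\le\beta L_2/\pi<j+2$. Then~\eqref{eq:odd} yields
$N_\alpha(\Omega_2^{\rm c})\ge j$ and $N_\alpha(\Omega_1^{\rm c})\le j+2$.
\end{proof}

\begin{remark}
The perimeter cannot be replaced in the lower bound by the area, the elastic
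energy or the in-radius. Each of these can be kept fixed along a sequence of
elongated convex domains with $L\to\infty$. Along such a sequence
Theorem~\ref{Thm.main} gives $\lambda_k^\alpha(\Oc)\to-\alpha^2$ for every $k\ge2$.
\end{remark}

\section{Optimality of the bounds and failure of monotonicity}\label{Sec.examples}

We prescribe our examples through their curvature. Let $m\ge2$ be an integer and
let $\kappa\ge0$ be smooth and $(L/m)$-periodic, with $\int_0^L\kappa=2\pi$. The
angle $\theta(s):=\int_0^s\kappa$ satisfies $\theta(s+L/m)=\theta(s)+2\pi/m$, so
$\int_0^Le^{i\theta}\dd s=0$. The unit-speed curve with tangent $e^{i\theta}$ is
therefore closed, and it bounds a smooth convex domain with $m$-fold rotational
symmetry.

For $\gamma\in(0,1)$, let $\Omega_{m,\gamma}$ be the domain obtained in this way,
centred at the origin, from $L=2\pi$ and
\[
 \kappa(s)=F(ms),\qquad
 F(z):=\frac{1-\gamma^2}{1-2\gamma\cos z+\gamma^2}
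 =1+2\sum_{j\ge1}\gamma^j\cos jz .
\]
It is centrally symmetric for even $m$, and it resembles a regular $m$-gon when
$\gamma$ is close to one. As in the theory of Steklov eigenvalues of polygons
\cite{LPPS}, one may think of the corners as scatterers of surface waves. We
choose the wavelength so that their weak reflections add up in phase.

\begin{prop}\label{prop:average}
Fix $\gamma\in(0,1)$, $y\in(0,1]$ and $\delta\in\R$. For large $m$, let $\fa$ and
$\fb$ be the forms associated with $\Omega_{m,\gamma}$ and
\begin{equation}\label{eq:parameters}
 q:=\frac m2-\frac y2+\frac\delta y,\qquad\beta:=\frac qy .
\end{equation}
Let $D_-$ and $D_+$ be the minimum and the maximum of $\chi(2\pi)-\chi(0)$ over
all solutions of
\begin{equation}\label{eq:averaged}
 y\chi'=2\delta-1+\gamma\cos\chi .
\end{equation}
Then, for both $\fs=\fa$ and $\fs=\fb$,
\[
 \Theta_\pm(\fs)=\pi m+\tfrac12D_\pm+O(m^{-1}),\qquad m\to\infty .
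\]
\end{prop}

\begin{proof}
All error terms below are uniform in $s\in[0,2\pi]$ and in the initial values.

\smallskip\noindent
\emph{Step 1: expansion of the Pr\"ufer equations.}
The curvature is bounded independently of $m$, so $\eps=O(m^{-1})$. The
inequalities $1-x\le(1+x)^{-1}\le1-x+x^2$ for $x\ge0$ give
$p=1-\eps+O(m^{-2})$. The constant $\Gamma=2y^{-2}-1$ does not depend on~$m$.
Up to $O(m^{-2})$, the pair $(A,B)$ is thus $(1+\eps,1-\Gamma\eps)$ for $\fa$ and
$(1-\Gamma\eps,1+\eps)$ for $\fb$. Since $q\eps=y\kappa/2$,
equation~\eqref{eq:Prufer} becomes
\[
 2\phi'=2q+\kappa\Big(y-\frac1y\pm\frac{\cos2\phi}y\Big)+O(m^{-1}),
\]
with the upper sign for $\fa$ and the lower sign for $\fb$. Put $\psi:=2\phi-ms$
in the first case and $\psi:=2\phi-ms+\pi$ in the second. In both cases
$\psi'=G(ms,\psi)+O(m^{-1})$, where
\[
 G(z,\psi):=\frac{2\delta}y-y+F(z)\Big(y-\frac1y+\frac{\cos(z+\psi)}y\Big).
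\]

\smallskip\noindent
\emph{Step 2: averaging.}
The mean value of $G$ over a period in $z$ is
$\overline G(\psi)=(2\delta-1+\gamma\cos\psi)/y$. The function
$U(z,\psi):=\int_0^z\big(G(z',\psi)-\overline G(\psi)\big)\dd z'$ is smooth and
$2\pi$-periodic in both variables. As $\psi'$ is bounded, the function
$\widetilde\psi:=\psi-m^{-1}U(ms,\psi)$ satisfies
\[
 \widetilde\psi'=\overline G(\widetilde\psi)+O(m^{-1}),
\]
and it coincides with $\psi$ at $s=0$ and $s=2\pi$. By Gronwall's inequality,
$\psi(2\pi)=\chi(2\pi)+O(m^{-1})$, where $\chi$ solves~\eqref{eq:averaged} with
$\chi(0)=\psi(0)$. Finally,
$\phi(2\pi)-\phi(0)=\pi m+\frac12\big(\psi(2\pi)-\psi(0)\big)$.
\end{proof}

For $L=2\pi$ and $m=2n$, the choice~\eqref{eq:parameters} means that
\begin{equation}\label{eq:window}
 \frac q\beta=y,\qquad \rho q=n+\delta\,\frac\beta q .
\end{equation}
By Theorem~\ref{thm:count}, every convex obstacle of this perimeter has fewer
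than $2n$ eigenvalues below $q^2-\beta^2$ if $\delta\le0$, and more than $2n$ if
$\delta\ge1$. Neither statement extends to any other value of~$\delta$.

\begin{thm}\label{thm:sharp}
Let $y\in(0,1]$, $\delta\in(0,1)$ and $|2\delta-1|<\gamma<1$. For all sufficiently
large $n$, with $q$ and $\beta=-\alpha$ determined by~\eqref{eq:window},
\[
 N_\alpha\big(\Omega_{2n,\gamma}^{\rm c};q^2-\beta^2\big)=2n .
\]
\end{thm}

\begin{proof}
The right-hand side of the autonomous equation~\eqref{eq:averaged} is positive at
$\chi=0$ and negative at $\chi=\pi$. The solutions starting at these points are
strictly increasing and strictly decreasing, respectively, so $D_-<0<D_+$. By
Proposition~\ref{prop:average}, $\Theta_+(\fa)>2\pi n>\Theta_-(\fb)$ for
large~$n$. Proposition~\ref{prop:Prufer} gives $\ind\fa\ge2n\ge\ind\fb$, and it
remains to apply Proposition~\ref{prop:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm.sharp}]
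(i) Choose $0<\delta<\min\{\frac12,\frac\eta{2\pi}\}$ and $1-2\delta<\gamma<1$.
We apply Theorem~\ref{thm:sharp} with $y=1$, once for $\delta$ and once for
$1-\delta$. For large $n$, the exterior of $\Omega_{2n,\gamma}$ then has exactly
$2n$ negative eigenvalues both at $\beta L=(2n-1)\pi+2\pi\delta$ and at
$\beta L=(2n+1)\pi-2\pi\delta$. This gives the two inequalities.

(ii) The lower bound follows from Theorem~\ref{Thm.main}, since
$n^2/\rho^2=(2\pi n/L)^2+O(\beta^{-1})$. For the upper bound we use Dirichlet
bracketing as in \cite{P15}. Given $\ell<L/(2n)$, carry out the construction at
the beginning of this section with $m=2n$ and a curvature vanishing on $[0,\ell]$.
The function equal to $\sin(\pi s/\ell)e^{-\beta t}$ for $s\in[0,\ell]$ and to zero
elsewhere has the Rayleigh quotient $-\beta^2+(\pi/\ell)^2$. Its $2n$ rotated
copies have disjoint supports, so
$\lambda_{2n}^\alpha(\Oc)\le-\beta^2+(\pi/\ell)^2$. Now let $\ell\to L/(2n)$.
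\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm.mono}\,{\rm(ii)}]
\emph{Step 1: the larger obstacle.}
Take $y=1$ and write $\xi:=2\delta-1$, so that $\beta=(m+\xi)/2$. If $\xi>\gamma$,
every solution of~\eqref{eq:averaged} is increasing and advances by $2\pi$ on an
interval of length
\begin{equation}\label{eq:period}
 \int_0^{2\pi}\frac{\dd\chi}{\xi+\gamma\cos\chi}=\frac{2\pi}{\sqrt{\xi^2-\gamma^2}}.
\end{equation}
Let $\gamma=\frac9{10}$, $\xi=\frac{21}{10}$, $m=2n-2$ and
$\Omega:=\Omega_{m,\gamma}$; then $\beta=n+\frac1{20}$. As $\xi^2-\gamma^2<4$, the
length~\eqref{eq:period} exceeds $\pi$, and hence $D_+<4\pi$. For large $n$ we get
$\Theta_+(\fb)<\pi m+2\pi=2\pi n$, and so $N_\alpha(\Oc)\le2n-1$.

\smallskip\noindent
\emph{Step 2: the inscribed disk.}
As a function of the normal angle, the support function $H$ of $\Omega$ is
$(2\pi/m)$-periodic and $H+H''$ is the radius of curvature. The latter is positive
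with mean value $L/(2\pi)=1$, so its Fourier coefficients have modulus at most one.
Therefore
\[
 |H-1|\le\sum_{j\ge1}\frac2{m^2j^2-1}
 \le\frac4{m^2}\sum_{j\ge1}\frac2{4j^2-1}=\frac4{m^2}.
\]
Thus $\Omega$ contains the concentric disk $\cB$ of radius $R=1-4m^{-2}$. For large
$n$ we have $\beta R>n$, and $N_\alpha(\Bc)\ge2n+1$ by~\eqref{eq:disk}. In view of
Theorem~\ref{Thm.mono}\,(i), both inequalities for the counting functions are
equalities.
\end{proof}

\begin{remark}
Take instead $m=2n-1$ and $\gamma<\xi<\sqrt{1+\gamma^2}$ in Step~1. Then
$D_+<2\pi$, so $N_\alpha(\Oc)\le m$ for large $n$, while $\beta L/\pi=m+\xi$. The
best constant in Corollary~\ref{Cor.count}\,(ii) therefore lies in $[\sqrt2,2]$.
We have not determined it.
\end{remark}

\begin{remark}\label{rem:nonconvex}
Without convexity the perimeter gives no lower bound, even in the strictly
star-shaped and centrally symmetric class of \cite{KL24}. Remove the two thin
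wedges $\{|x_2|\le a(|x_1|-1)\}$ from the disk $\{|x|<3\}$, and smooth the radial
function near the six corners. The perimeter stays bounded as $a\to0^+$. Given
$f\in C_0^\infty((\frac32,\frac52))$, let $u=f(x_1)$ in the right wedge and $u=0$
elsewhere. Its Rayleigh quotient is
\[
 \frac{\int\big(a(x_1-1)f'^2-\beta\sqrt{1+a^2}\,f^2\big)\dd x_1}
      {\int a(x_1-1)f^2\dd x_1}\,.
\]
It tends to $-\infty$ uniformly on every finite-dimensional space of such $f$.
Hence $\lambda_k^\alpha(\Oc)\to-\infty$ for all $k\in\N$ and $\alpha<0$.
\end{remark}

\section{Comparison with the disk under a pointwise curvature constraint}
\label{Sec.curv}

In this section we replace the exponential profile by the radial profile of the
disk, for which Proposition~\ref{prop:dual} is exact.

\begin{proof}[Proof of Theorem~\ref{Thm.curv}]
Let $k\in\{2n,2n+1\}$ with $n\in\N$, and put $\theta(s):=\int_0^s\kappa$.

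\smallskip\noindent
\emph{Step 1: the profile.}
If $\beta R>n$, write $\lambda_k^\alpha(\Bc)=-\omega^2$ with $\omega>0$ and set
$g(t):=K_n(\omega(R+t))/K_n(\omega R)$. If $\beta R=n$, set $\omega:=0$ and
$g(t):=(1+t/R)^{-n}$. By Section~\ref{Sec.disk}, in both cases $g(0)=1$,
$g'(0)=-\beta$ and
\begin{equation}\label{eq:ode}
 \big((R+t)g'\big)'=\Big(\frac{n^2}{R+t}+\omega^2(R+t)\Big)g .
\end{equation}
Multiplying by $g$ and integrating, we find
\begin{equation}\label{eq:energy}
 \beta R-\int_0^\infty\big(g'^2+\omega^2g^2\big)(R+t)\dd t=n^2I,\qquad
 I:=\int_0^\infty\frac{g^2\dd t}{R+t}>0 .
\end{equation}

\smallskip\noindent
\emph{Step 2: the lower bound.}
Let $\kappa\ge1/R$ and assume first that $\beta R\ge n$. Choose
\[
 \Phi:=-\frac{(R+t)g'}R,\qquad\Psi:=\frac{n^2g}{R(R+t)},\qquad W:=\frac{(R+t)g}R,
\]
except that $W:=0$ when $\omega=0$. The conditions~\eqref{eq:profiles} follow
from~\eqref{eq:ode} and the decay of~$g$. Since $1+t/R\le J\le\kappa(R+t)$,
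identity~\eqref{eq:energy} gives
\[
 P\ge\frac{n^2I}R\ge\frac{n^2I}{R^2\kappa},\qquad M\le\frac{n^4I}{R^2}\,\kappa .
\]
Taking $\theta$ as the variable of integration, we obtain
\[
 \fd[h]\ge\frac{n^2I}{R^2}\int_0^{2\pi}\big((\partial_\theta h)^2-n^2h^2\big)\dd\theta .
\]
The form on the right has index $2n-1$. Proposition~\ref{prop:dual} yields
$N_\alpha(\Oc;-\omega^2)\le2n-1$, and so
$\lambda_k^\alpha(\Oc)\ge-\omega^2=\lambda_k^\alpha(\Bc)$. In particular,
$\lambda_k^\alpha(\Oc)=0$ for $\beta R=n$. By monotonicity in $\alpha$ the same
holds for $\beta R<n$, which completes the proof of~(i).

\smallskip\noindent
\emph{Step 3: the upper bound.}
Let $0\le\kappa\le1/R$. By~\eqref{eq:disk} we may assume that $\beta R>n$.
Extending the trial functions of \cite{EL22,KL24}, we take $u=g(t)f(\theta(s))$,
where $f$ is a trigonometric polynomial of degree at most~$n$. Put
\[
 E_0:=\int_0^\infty(g'^2+\omega^2g^2)\dd t-\beta,\qquad
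 E_1:=\int_0^\infty(g'^2+\omega^2g^2)\,t\dd t .
\]
By~\eqref{eq:energy}, $RE_0+E_1=-n^2I$. Hence $E_0<0$ and
$E_0+\kappa E_1\le-n^2I\kappa$. As $\kappa/J\le1/(R+t)$, we get
\[
 \ft_\omega[u]
 =\int_\T\bigg(f'(\theta)^2\int_0^\infty\frac{\kappa^2g^2}J\dd t
   +(E_0+\kappa E_1)f(\theta)^2\bigg)\dd s
 \le I\int_0^{2\pi}\big(f'^2-n^2f^2\big)\dd\theta\le0 .
\]
These functions $u$ form a space of dimension $2n+1$, and~\eqref{eq:minmax} gives
$\lambda_k^\alpha(\Oc)\le-\omega^2$.
\end{proof}

\end{document}
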